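\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\PG}{\mathbf P_\Gamma}

\begin{document}

\title{Memory Requirements of Decentralized Strategies in\\ Linear Quadratic Recursive Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much memory the $N$ agents need in the linear-quadratic forward-backward mean field game of Zhang and Li, with states in $\R^n$ and uncontrolled diffusion. An agent sees a clock and its current private forward state, and has $k$ memory states. For every closed convex control set, a Nash error $O(N^{-1}+k^{-4/(3n)})$ is achievable. Over the class of bounded coefficients this exponent is optimal for every $n$. In nondegenerate scalar games with constant coefficients, the least error is of order $k^{-4/3}$, up to $O(1/N)$, for every control interval with nonempty interior. For unconstrained games with constant coefficients in which the control moves the forward state only along the noise, we find the exact exponent in every dimension. It is given by a partial sum of the harmonic series.
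\end{abstract}

\section{Introduction}

In a large population, an agent cannot follow the states of all its competitors. Mean field game theory \cite{HMC,LL} replaces them by a quantity computed off-line, and yields decentralized strategies that form an approximate Nash equilibrium. For linear-quadratic (LQ) games with forward dynamics, these strategies are feedbacks of the agent's current state. Nothing has to be remembered.

Recursive systems, in which part of the state solves a backward equation, behave differently. We refer to \cite{HWX} for forward-backward LQ games; \cite{HHL} for forward games with convex control constraints; and \cite{Hu} for recent well-posedness results with general convex costs. Zhang and Li \cite{ZL} combined recursive dynamics with a convex constraint and obtained decentralized open-loop strategies with Nash error $O(N^{-1/2})$. Their strategies involve a forward adjoint process $p$, which accumulates the agent's whole past, like the multiplier in the theory of recursive contracts \cite{MM}.

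We ask whether this theorem can be improved to feedback strategies, or to strategies with little memory. We take the diffusion coefficient to be uncontrolled and let each agent use its current private forward state and $k$ memory states. The contributions are the following.
\begin{enumerate}
\item For every closed convex control set, the error $O(N^{-1}+k^{-4/(3n)})$ is achievable (Theorem \ref{upper}).
\item The exponent cannot be raised (Theorem \ref{lower}). For general $n$ we give examples with rough time-dependent coefficients. For $n=1$ the lower bound holds in every nondegenerate game with constant coefficients, for any control interval with interior. In these games bounded memory never gives a vanishing error, and the accuracy $O(N^{-1/2})$ of \cite{ZL} requires, and is reached with, order $N^{3/8}$ states.
\item Suppose that the coefficients are constant, the control is unconstrained, and it moves the forward state only along the noise. If the equilibrium has $r$ observed and $d\ge1$ hidden modes, the least error is of order $k^{-1/\gamma}$, up to $O(1/N)$, where
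\[
\gamma=\frac d2+\frac14\Big(\frac1r+\frac1{r+1}+\dots+\frac1{r+d-1}\Big)
\]
(Theorem \ref{exact}). The term $d/2$ is the cost of quantizing $d$ numbers once \cite{GL}. The harmonic sum is the cost of keeping them up to date.
\end{enumerate}

The term $1/N$ is not our subject; Huang and Yang \cite{HY} obtained it for forward LQ games. Games without perfect recall are studied in \cite{ZZY}, where the deviations are memoryless too, so no loss due to memory appears. The closest lower bounds we know are in discrete settings. Yang, Grover and Kar \cite{YGK} showed that mean square distortions add up when a Gaussian sum is compressed repeatedly, and we use their orthogonality argument. Wu, Wang and Deng \cite{WWD} separate working memory from storage in streaming mean estimation. In our problem no number of compressions is prescribed, the agent observes part of the system exactly and can influence it, and the constraint makes the target nonlinear. We also borrow stochastic rounding (see \cite{CHM}), F\"ollmer's entropy inequality (see \cite{Le}), and the idea of using the most recent noise to smooth a law \cite{FP}.

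The argument has four steps.

\textit{Step 1:} Compare the Nash error with the squared distance to the mean field control (Lemma \ref{nash}).

\textit{Step 2:} Approximate this control with rounded registers (Lemmas \ref{euler} and \ref{multi}). Updating each hidden mode at its own rate produces the harmonic sum.

\textit{Step 3:} For an arbitrary memory, find a time before which it loses little information on every dyadic scale (Lemma \ref{time}).

\textit{Step 4:} Compensate the loss on each scale by a drift of bounded total energy. The perturbed target then lies unusually close to one of $k$ values, which is impossible when $k$ is small (Lemmas \ref{linear} and \ref{scalar}).

Section \ref{s2} describes the game. Section \ref{s3} states and proves the results. Appendix \ref{appA} treats the consistency system and Appendix \ref{appB} the rounding procedure.

\section{Preliminaries}\label{s2}

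The letters $c,C$ denote positive constants that depend on the data of the game, but not on $N$, $k$ or the strategies. We write $x\asymp y$ if $cx\le y\le Cx$, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. All $\sigma$-fields are completed.

Let $N\ge2$, and let $W^1,\dots,W^N$ be independent scalar Brownian motions on $[0,T]$, with joint filtration $\mathbb F$ and individual filtrations $\mathbb F^i$. The superscript $(N)$ denotes the average over agents. The states $x^i,y^i\in\R^n$ satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
\dd x^i&=(Ax^i+Bu^i+Fx^{(N)}+b)\dd t+\sigma\dd W^i,\qquad x^i_0=x_0,\\
\dd y^i&=-(Mx^i+Uy^i+Hx^{(N)}+Vy^{(N)}+Ku^i+f)\dd t+\textstyle\sum_jz^{ij}\dd W^j,\qquad y^i_T=\Phi x^i_T.
\end{aligned}\right.
\end{equation}
With $|x|_Q^2=\langle Qx,x\rangle$, agent $i$ minimizes
\[
\mathcal J_i(u)=\frac12\E\Big[\int_0^T\Big(|x^i-x^{(N)}|_Q^2+|y^i-y^{(N)}|_L^2+|u^i|_R^2\Big)\dd t+|x^i_T-x^{(N)}_T|_G^2\Big].
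\]
This is the game of \cite{ZL} with their coefficient $D$ equal to zero. We include the terms $z^{ij}$, $j\ne i$, because the coupling makes $y^i$ depend on all the noises. The following conditions hold throughout.
\begin{description}
\item[(A1)] All coefficients are deterministic, bounded and measurable in time. The control set $\Gamma\subset\R^m$ is nonempty, closed and convex.
\item[(A2)] The weights are symmetric, with $Q,L\ge0$, $G>0$ and $R\ge cI$.
\end{description}
The centralized and decentralized control sets are $\mathcal U^c=L^2_{\mathbb F}(0,T;\Gamma)$ and $\mathcal U^{d,i}=L^2_{\mathbb F^i}(0,T;\Gamma)$. Controls carry the norm $\|u\|^2=\E\int_0^T|u|_R^2\dd t$, and $\PG$ is the projection onto $\Gamma$ for $|\cdot|_R$.

Define the \emph{private states} by
\begin{equation}\label{private}
\left\{\begin{aligned}
\dd X^i&=(AX^i+Bu^i)\dd t+\sigma\dd W^i,&X^i_0&=0,\\
\dd Y^i&=-(MX^i+UY^i+Ku^i)\dd t+\dd(\text{martingale}),&Y^i_T&=\Phi X^i_T.
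\end{aligned}\right.
\end{equation}
Up to a deterministic function, $X^i$ is the auxiliary forward state of \cite{ZL}, and it is the true state $x^i$ when $F=0$. By linearity, $x^i-x^{(N)}=X^i-X^{(N)}$ and $y^i-y^{(N)}=Y^i-Y^{(N)}$. Regard $Z^i=(Q^{1/2}X^i,L^{1/2}Y^i,G^{1/2}X^i_T)$ as an element of $L^2_{\mathbb F}\times L^2_{\mathbb F}\times L^2(\Omega)$. Then
\[
\mathcal J_i(u)=\tfrac12\|Z^i-Z^{(N)}\|^2+\tfrac12\|u^i\|^2.
\]
The map $u^i\mapsto Z^i$ is affine. Its linear part $\mathcal S$ is the same for all $i$, with norm bounded uniformly in $N$.

For a generic agent with noise $W$ and filtration $(\mathcal F_t)$, the consistency system of \cite{ZL} reads
\begin{equation}\label{cc}
\left\{\begin{aligned}
\dd p&=[U^\top p-L(\bar Y-\E\bar Y)]\dd t,\qquad p_0=0,\\
\dd q&=[-M^\top p-A^\top q+Q(\bar X-\E\bar X)]\dd t+\zeta\dd W,\qquad q_T=\Phi^\top p_T-G(\bar X_T-\E\bar X_T),\\
\bar a&=R^{-1}(B^\top q+K^\top p),\qquad \bar u=\PG\bar a,
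\end{aligned}\right.
\end{equation}
where $(\bar X,\bar Y)$ solves \eqref{private} with the control $\bar u$. A superscript $i$ marks the copy driven by $W^i$.

\begin{theorem}\label{field}
System \eqref{cc} has a unique square integrable solution, and $\bar a^i=-\mathcal S^*(\bar Z^i-\E\bar Z^i)$. There is a continuous function $\Pi(t,x,\pi)$, uniformly Lipschitz in $(x,\pi)$, with $(\bar Y_t,q_t)=\Pi(t,\bar X_t,p_t)$. The function $\Pi(T,\cdot)$ is given by the terminal conditions, and $\Pi(t,\cdot)-\Pi(T,\cdot)$ has Lipschitz constant at most $C\sqrt{T-t}$.

If the coefficients are constant and $\Gamma=\R^m$, then $\E\bar X=\E\bar Y=0$, and $\Pi$ is linear in $(x,\pi)$ and analytic in $t\in[0,T]$.
\end{theorem}

Well-posedness is \cite[Theorem 2]{ZL}, and the rest uses a standard convexity argument (compare \cite{CD}). Appendix \ref{appA} gives the proof. It follows that
\begin{equation}\label{feedback}
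\bar a_t=\mathsf a(t,\bar X_t,p_t),\qquad \dot p_t=\psi(t,\bar X_t,p_t),
\end{equation}
where $\mathsf a$ and $\psi$ are uniformly Lipschitz in $(x,\pi)$ and bounded at $(x,\pi)=0$.

\section{Main results}\label{s3}

\begin{definition}\label{def}
Let $u$ be a decentralized control with private forward state $X$. It \emph{has $k$ states} if there is an adapted process $\mu$, with values in a set of at most $k$ elements, with the following property. Put
\[
\xi_t=(X_t,\mu_t),\qquad\mathcal G_s=\sigma(\xi_s)\vee\sigma(W_t-W_s:t\ge s).
\]
Then $u_t$ is $\sigma(\xi_t)$-measurable, and $\xi_t$ is $\mathcal G_s$-measurable whenever $s\le t$.

The \emph{Nash error} of a profile is $\epsilon(u)=\max_i[\mathcal J_i(u)-\inf_{v\in\mathcal U^c}\mathcal J_i(v,u_{-i})]$. We denote by $\epsilon_{N,k}$ its infimum over all profiles, symmetric or not, in which every $u^i$ has $k$ states.
\end{definition}

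\begin{remark}
The definition says that the past acts on the future only through $\xi_s$. In particular, $\mathcal F_s$ and $\mathcal G_s$ are conditionally independent given $\xi_s$. The memory may be updated at arbitrary times by arbitrary time-dependent rules. The backward state adds no information: $Y_t$ is the $\mathcal F_t$-conditional expectation of a $\mathcal G_t$-measurable variable, hence a function of $\xi_t$.
\end{remark}

\begin{theorem}\label{upper}
Under \emph{(A1)} and \emph{(A2)}, $\epsilon_{N,k}\le C(N^{-1}+k^{-4/(3n)})$.
\end{theorem}

\begin{theorem}\label{lower}
\emph{(i)} Let $n=m=1$, let the coefficients be constant with $\sigma L\Phi(K+B\Phi)\ne0$, and let $\Gamma$ be any closed interval, bounded or not, with nonempty interior. Then
\[
\epsilon_{N,k}+N^{-1}\asymp k^{-4/3}+N^{-1}.
\]
\emph{(ii)} For every $n\ge1$ and $\lambda>4/(3n)$, there is a game satisfying \emph{(A1)} and \emph{(A2)}, with $\Gamma=\R^{2n}_+$ and time-dependent coefficients, in which $\epsilon_{N,k}+N^{-1}\ge ck^{-\lambda}$.
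\end{theorem}

The third result requires a further condition.
\begin{description}
\item[(A3)] The coefficients are constant, $\Gamma=\R^m$, $\sigma\ne0$, and $B=\sigma\beta^\top$ for some $\beta\in\R^m$.
\end{description}
Under (A3), associate with a control $u$ the process $w=W+\int_0^\cdot\beta^\top u\dd s$, so that $\dd X=AX\dd t+\sigma\dd w$. By \eqref{feedback}, $(\bar X,p)$ solves a linear system driven by $\bar w$, with an analytic fundamental matrix $\Psi$. Hence
\[
\bar u_t=\int_0^t\mathcal K(t,s)\dd\bar w_s,\qquad\mathcal K(t,s)=\mathsf a\big(t,\Psi_t\Psi_s^{-1}(\sigma,0)\big),\quad s,t\in[0,T].
\]
Let $\mathcal E_0$ be the span of the components of $s\mapsto e^{-sA}\sigma$. Let $\mathcal E$ be the span of $\mathcal E_0$ and the components of all the functions $\mathcal K(t,\cdot)$. The numbers of \emph{observed} and \emph{hidden modes} are
\[
r=\dim\mathcal E_0=\operatorname{rank}(\sigma,A\sigma,\dots,A^{n-1}\sigma),\qquad d=\dim\mathcal E-r.
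\]
The first $n$ components of $\Psi_s^{-1}(\sigma,0)$ form $e^{-sA}\sigma$, so $d\le n$.

\begin{theorem}\label{exact}
Assume \emph{(A1)--(A3)}. If $d=0$, then $\epsilon_{N,1}\le C/N$. If $d\ge1$, then
\[
\epsilon_{N,k}+N^{-1}\asymp k^{-1/\gamma}+N^{-1},\qquad\gamma=\frac d2+\frac14\sum_{j=r}^{r+d-1}\frac1j.
\]
Every pair $(r,d)\in\{1,\dots,n\}^2$ occurs.
\end{theorem}

We prepare the proofs with a series of lemmas. The first reduces the game to a problem for one agent.

\begin{lemma}\label{nash}
\emph{(i)} If $u^i=\PG a^i$ for all $i$, then $\epsilon(u)\le C(N^{-1}+\max_i\|a^i-\bar a^i\|^2)$.

\emph{(ii)} Every decentralized profile satisfies $\min_i\|u^i-\bar u^i\|^2\le C(\epsilon(u)+N^{-1})$.
\end{lemma}

\paragraph{Proof.}
The cost $\mathcal J_i$ is $1$-strongly convex in $u^i$. Its gradient is $u^i-\mathcal T_i(u)$, where $\mathcal T_i(u)=-(1-\frac1N)\mathcal S^*(Z^i-Z^{(N)})$. Put $\hat u^i=u^i-\bar u^i$. The $\bar Z^i$ are independent and identically distributed, so Theorem \ref{field} gives
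\begin{equation}\label{grad}
\mathcal T_i(u)=\bar a^i-(1-\tfrac1N)\mathcal S^*\mathcal S(\hat u^i-\hat u^{(N)})+\rho^i,\qquad\|\rho^i\|^2\le C/N.
\end{equation}

(i) For $v\in\mathcal U^c$ we have $\langle u^i-a^i,v-u^i\rangle\ge0$. Therefore
\[
\mathcal J_i(v,u_{-i})-\mathcal J_i(u)\ge\langle a^i-\mathcal T_i(u),v-u^i\rangle+\tfrac12\|v-u^i\|^2\ge-\tfrac12\|a^i-\mathcal T_i(u)\|^2.
\]
Now use \eqref{grad} and $\|\hat u^j\|\le\|a^j-\bar a^j\|$.

(ii) Let $v^i$ minimize $\mathcal J_i(\cdot,u_{-i})$ over $\mathcal U^{d,i}$, and put $\hat v^i=v^i-\bar u^i$. Strong convexity gives $\|v^i-u^i\|^2\le2\epsilon(u)$, so $\|\mathcal T_i(v^i,u_{-i})-\mathcal T_i(v)\|^2\le C\epsilon(u)$. Adding the variational inequalities for $v^i$ and $\bar u^i$ yields
\[
\|\hat v^i\|^2\le\langle\mathcal T_i(v^i,u_{-i})-\bar a^i,\hat v^i\rangle.
\]
Apply \eqref{grad} to $v$ and sum over $i$. Since $\sum_i\langle\mathcal S(\hat v^i-\hat v^{(N)}),\mathcal S\hat v^i\rangle\ge0$, we obtain $\sum_i\|\hat v^i\|^2\le CN(\epsilon(u)+N^{-1})$. The claim follows.\hfill$\Box$

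\medskip
The next two constructions store real registers, which are rounded at each update by Lemma \ref{round}. The rounding uses a random seed independent of $W$. We bound the mean square error averaged over the seed, and then fix a seed for which the bound holds. The resulting rules are deterministic and satisfy Definition \ref{def}. For bounded $k$ both lemmas hold with $a=0$, so we may assume that $k$ is large.

\begin{lemma}\label{euler}
There is a control $u=\PG a$ with $k$ states such that $\|a-\bar a\|^2\le Ck^{-4/(3n)}$.
\end{lemma}

\paragraph{Proof.}
Let $1/\eta$ be an integer and $t_j=j\eta T$. The functions
\[
\psi_j(x,\pi)=\E\int_{t_j}^{t_{j+1}}\psi\Big(s,x+\int_{t_j}^s\sigma\dd W,\pi\Big)\dd s
\]
are $C\eta$-Lipschitz and of size $C\eta$ at the origin. In \eqref{feedback}, replacing $(\bar X_s,p_s)$ by $(\bar X_{t_j}+\int_{t_j}^s\sigma\dd W,p_{t_j})$ changes the integral over $[t_j,t_{j+1}]$ by $O(\eta^2)$ in $L^2$. The new integral differs from its conditional mean $\psi_j(\bar X_{t_j},p_{t_j})$ by a martingale difference of norm $O(\eta^{3/2})$. Summing at most $1/\eta$ terms gives
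\begin{equation}\label{sum}
\Big\|p_{t_{j+1}}-\sum_{i\le j}\psi_i(\bar X_{t_i},p_{t_i})\Big\|_2\le C\eta.
\end{equation}

Set $\pi_0=0$. At time $t_j$ the agent replaces $\pi_j$ by a rounding $\pi_{j+1}$ of $\pi_j+\psi_j(X_{t_j},\pi_j)$. It then uses $a_t=\mathsf a(t,X_t,\pi_{j+1})$ on $[t_j,t_{j+1})$. Lemma \ref{round} applies with $n$ registers and all $\tau_l=\eta$. Thus there are at most $C\eta^{-3n/2}$ states, and the accumulated rounding error has norm at most $C\eta$.

Let $\Delta_j=\max_{i\le j}\|\pi_i-p_{t_i}\|_2$. Since $\|p_t-p_s\|_2\le C|t-s|$, Gronwall's inequality gives $\|X_t-\bar X_t\|_2\le C(\Delta_j+\eta)$ for $t\le t_j$. With \eqref{sum} we get $\Delta_{j+1}\le C\eta+C\eta\sum_{i\le j}\Delta_i$. Hence $\Delta_j\le C\eta$ and $\|a-\bar a\|\le C\eta$. Choose $\eta\asymp k^{-2/(3n)}$.\hfill$\Box$

\medskip
Under (A3), call a basis $g=(g',g'')$ of $\mathcal E$ \emph{admissible} if its first $r$ members $g'$ span $\mathcal E_0$. Here and below, primes denote blocks. Write $\mathcal K(t,s)=\Theta_tg(s)$, where $\Theta=(\Theta',\Theta'')$ is analytic, and put $S_t=(S'_t,S''_t)=\int_0^tg\dd w$. Then $X_t$ and $S'_t$ are linear functions of each other. Moreover,
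\[
u_t-\Theta_tS_t=u_t-\bar u_t-\int_0^t\mathcal K(t,s)\beta^\top(u_s-\bar u_s)\dd s,
\]
so Gronwall's inequality gives
\begin{equation}\label{volterra}
\|u-\Theta S\|\asymp\|u-\bar u\|.
\end{equation}

\begin{lemma}\label{multi}
Under \emph{(A3)} with $d\ge1$, there is a control with $k$ states such that $\|u-\bar u\|^2\le Ck^{-1/\gamma}$.
\end{lemma}

\paragraph{Proof.}
We first show that near each $t_0\in[0,T]$ there are an admissible basis and analytic functions $c_{jl}$ such that
\begin{equation}\label{taylor}
\Big|g_j(s)-\sum_{l<j}c_{jl}(t)g_l(s)\Big|\le C|s-t|^{j-1},\qquad r<j\le r+d.
\end{equation}
The space $\mathcal E_0$ is the kernel of a monic differential operator $\mathcal L$ of order $r$ with constant coefficients. It therefore has a basis with vanishing orders $0,\dots,r-1$ at $t_0$. Complete it to a basis of $\mathcal E$ with strictly increasing orders $o_j$.

Define $c_{jl}(t)$ by matching the derivatives of orders $0,\dots,j-2$ at $s=t$. By Cramer's rule, $c_{jl}$ is a quotient of two Wronskians. The Wronskian of $i$ analytic functions with distinct orders vanishes to order exactly their sum minus $i(i-1)/2$, because its leading coefficient is a nonzero multiple of a Vandermonde determinant. Thus $c_{jl}$ has order $o_j-o_l>0$ and is analytic at $t_0$. Taylor's formula gives \eqref{taylor}.

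Partition $[0,T]$ into finitely many intervals on each of which \eqref{taylor} holds. Let $1/\eta$ be an integer and $\tau_j=\eta^{1/(j-1)}$. On each interval, lay a grid of mesh $\tau_j$ from the left endpoint, and let $[t]_j$ be its last point not exceeding $t$. With registers $\mu^{r+1},\dots,\mu^{r+d}$, initially zero, define
\[
\hat S^j_t=S^j_t\quad(j\le r),\qquad\hat S^j_t=\mu^j_t+\sum_{l<j}c_{jl}([t]_j)\hat S^l_t\quad(j>r),\qquad u_t=\Theta_t\hat S_t.
\]
At each later point $t$ of the $j$th grid, replace $\mu^j$ by a rounding of
\[
\mu^j+\sum_{l<j}\big(c_{jl}(t-\tau_j)-c_{jl}(t)\big)\hat S^l_t.
\]
Coinciding updates are made in increasing order of $j$. At the junction of two intervals, reset the registers to the values that express the old $\hat S$ in the new basis, and round them.

Since $\hat S$ is a bounded linear function of $(X,\mu)$, Lemma \ref{round} applies. The number of states is at most
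\[
C\prod_{j=r+1}^{r+d}\eta^{-1}\tau_j^{-1/2}=C\eta^{-2\gamma}.
\]
Inside an interval, the update rule gives
\[
\dd\hat S^j=\sum_{l<j}c_{jl}([t-]_j)\dd\hat S^l+(\text{rounding errors of }\mu^j).
\]
Use \eqref{taylor} and $\tau_j^{j-1}=\eta$, and argue by induction on $j$ and on the intervals. We find that $\hat S^j_t-S^j_t$ is the $\dd w$-integral of a deterministic function bounded by $C\eta$, plus a sum of rounding errors with bounded deterministic weights. Lemma \ref{round} bounds $\|u\|$ and this sum, so $\|\hat S_t-S_t\|_2\le C\eta$. Conclude by \eqref{volterra} with $\eta\asymp k^{-1/(2\gamma)}$.\hfill$\Box$

\medskip
We turn to the lower bounds. F\"ollmer's inequality (see \cite{Le}) states that, for progressively measurable $v$, the law of $W+\int_0^\cdot v\dd s$ has entropy at most $\frac12\E\int_0^Tv^2\dd s$ relative to Wiener measure. Restricting both laws to a Borel set $\mathcal B$ of paths and its complement gives
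\begin{equation}\label{entropy}
\E\int_0^Tv^2\dd s\le C,\quad\Prob\Big(W+\int_0^\cdot v\dd s\in\mathcal B\Big)\ge c\quad\Longrightarrow\quad\Prob(W\in\mathcal B)\ge e^{-(C/2+\log2)/c}.
\end{equation}
In the next three lemmas, $I=[s_0,s_0+2h_0]$ is a fixed interval and $h_l=2^{-l}h_0$.

\begin{lemma}\label{time}
Let $\delta>0$, and let $(e_t)_{t\in I}$ be random vectors such that, for $s\le t$,
\begin{equation}\label{incr}
\mathcal D(t):=\E|e_t|^2\le C_0\delta,\qquad\E|e_t-e_s|^2\le2\big(\mathcal D(t)-\mathcal D(s)\big)+C_0\delta(t-s).
\end{equation}
For every $J\ge0$ there is $t\in[s_0+h_0,s_0+2h_0]$ such that, with $t_l=t-h_l$,
\begin{equation}\label{good}
\E|e_t-e_{t_l}|^2\le C_0(1+2/h_0)\,\delta h_l,\qquad0\le l\le J.
\end{equation}
\end{lemma}

\paragraph{Proof.}
Let $t$ minimize $\mathcal D(s)-C_0\delta s/h_0$ over $I\cap(s_0+h_J\mathbb Z)$. Comparison with the right endpoint shows that $t\ge s_0+h_0$. The points $t_0,\dots,t_J$ then lie in the grid, so $\mathcal D(t)-\mathcal D(t_l)\le C_0\delta h_l/h_0$.\hfill$\Box$

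\begin{lemma}\label{linear}
Let $g=(g',g''):[0,T]\to\R^r\times\R^d$ be Lipschitz. Let $\Theta=(\Theta',\Theta'')$ be bounded, with $\int_{T/2}^T(\Theta'')^\top\Theta''\dd t>0$. Let $I\subset[0,T/2]$, let $\mathsf b_1(t),\dots,\mathsf b_d(t)$ be a basis of $\R^d$ depending continuously on $t\in I$, and let $\alpha_1,\dots,\alpha_d>0$. Assume that
\begin{equation}\label{gram}
\int_{t-h}^{t-h/2}\langle y,g(s)\rangle^2\dd s\ge ch^{2\alpha_j+1}\langle y'',\mathsf b_j(t)\rangle^2
\end{equation}
for all $y=(y',y'')$, all $j$ and all $[t-h,t]\subset I$.

Let $u$ have $k$ states and $\|u\|\le C$. Put $S_t=\int_0^tg\,(\mathrm dW+\beta^\top u\dd s)$ for a fixed $\beta$, and assume that $\sigma(S'_t)=\sigma(X_t)$. If $\tilde u_t$ is $\sigma(\xi_t)$-measurable and $\E\int_0^T|\tilde u-\Theta S|^2\dd t\le\delta$, then
\[
\delta\ge ck^{-1/\gamma_*},\qquad\gamma_*=\sum_{j=1}^d\Big(\frac12+\frac1{4\alpha_j}\Big).
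\]
\end{lemma}

\paragraph{Proof.}
We may assume that $\delta$ is positive and small. Write $\E[S''_t\mid\xi_t]=\chi_t(S'_t,\mu_t)$ and $e_t=\chi_t(S'_t,\mu_t)-S''_t$. By conditional independence, $\E[e_s\mid\mathcal G_s]=0$.

For $t\ge s$, the increment $S_t-S_s$ is $\mathcal G_s$-measurable. So are $e_t-e_s$ and $\tilde u_t-\Theta_tS_t-\Theta''_te_s$. Orthogonality gives
\[
\E|e_t-e_s|^2=\mathcal D(t)-\mathcal D(s),\qquad\E|\Theta''_te_s|^2\le\E|\tilde u_t-\Theta_tS_t|^2.
\]
Integrating the second relation over $t\in[T/2,T]$ shows that $\mathcal D\le C\delta$ on $I$. Thus \eqref{incr} holds.

Let $l_j$ be the largest $l$ with $h_l\ge\delta^{1/(2\alpha_j)}$. Fix $t$ by Lemma \ref{time} with $J=\max_jl_j$, and let $e^j_s$ be the coordinates of $e_s$ in the basis $\mathsf b_j=\mathsf b_j(t)$. Put $\Delta^j_0=e^j_{t_0}$ and $\Delta^j_l=e^j_{t_l}-e^j_{t_{l-1}}$ for $1\le l\le J$. These variables are $\mathcal F_{t_l}$-measurable, and $\E|\Delta^j_l|^2\le C\delta h_l$.

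By \eqref{gram} and the Riesz theorem, there are deterministic functions $v_{jl}$, supported in $[t_l,t_{l+1}]$, such that
\[
\int gv_{jl}\dd s=(0,\mathsf b_j),\qquad\int v_{jl}^2\dd s\le Ch_l^{-2\alpha_j-1}.
\]
The drift $v=\sum_j\sum_{l\le l_j}\Delta^j_lv_{jl}$ is adapted. For fixed $j$ the supports do not overlap, so
\[
\E\int v^2\dd s\le C\sum_j\sum_{l\le l_j}\delta h_l^{-2\alpha_j}\le C.
\]
Let $\tilde S=\int_0^tg\,(\mathrm dW+(\beta^\top u+v)\dd s)$. The sums over $l$ telescope and give
\[
\tilde S'=S'_t,\qquad\tilde S''=\chi_t(\tilde S',\mu_t)-\sum_j\big(e^j_t-e^j_{t_{l_j}}\big)\mathsf b_j.
\]
Let $\mathcal Q=\{\sum_jz_j\mathsf b_j:|z_j|\le C_1(\delta h_{l_j})^{1/2}\}$, with $C_1$ a large constant. By \eqref{good} and Chebyshev's inequality, with probability at least $1/2$ the vector $\tilde S$ lies in
\[
\mathcal B_0=\Big\{(z',z''):z''\in\bigcup_{i=1}^k\big(\chi_t(z',i)+\mathcal Q\big)\Big\}.
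\]
As $g$ is Lipschitz, the integral of $g$ is a continuous function of the driving path. By \eqref{entropy}, the Gaussian vector $\int_0^tg\dd W$ therefore lies in $\mathcal B_0$ with probability at least $c$.

On the other hand, \eqref{gram} with $h=h_0$ gives $\min_{y'}\int_0^t\langle y,g\rangle^2\dd s\ge c|y''|^2$. So the second block of this Gaussian vector has a bounded conditional density given the first. Hence $c\le Ck\operatorname{vol}(\mathcal Q)\le Ck\delta^{\gamma_*}$.\hfill$\Box$

\medskip
With a constraint, $p$ is no longer Gaussian, and the control does not reveal it while the constraint binds. We condition on a tube of paths and choose the drift recursively.

\begin{lemma}\label{scalar}
In the setting of Theorem \ref{lower}\emph{(i)}, every control with $k$ states satisfies $\|u-\bar u\|^2\ge ck^{-4/3}$.
\end{lemma}

\paragraph{Proof.}
Suppose that $\|u-\bar u\|^2\le\delta$, with $\delta>0$ small. For a continuous path $x$, let $P[x]$ solve $\dot P=\psi(t,x_t,P)$ with $P_0=0$, and put $\mathcal A[x]_t=\mathsf a(t,x_t,P[x]_t)$. Both maps are Lipschitz for the uniform norm, and $\bar u=\PG\mathcal A[\bar X]$. Hence
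\begin{equation}\label{close}
\E\sup_t|X_t-\bar X_t|^2+\|u-\PG\mathcal A[X]\|^2\le C\delta.
\end{equation}

\textit{A terminal window.} By Theorem \ref{field}, as $t\to T$ the difference quotients of $\psi$ in $x$ tend uniformly to $\kappa=-L\Phi\ne0$. Those of $\mathsf a$ in $\pi$ tend uniformly to $(K+B\Phi)/R\ne0$. We can thus fix a small $h_0$ such that two properties hold on $[T-3h_0,T]$.

First, $\mathsf a(t,x,\cdot)$ is a bijection with uniformly Lipschitz inverse. Second, let $\Lambda$ be the symmetric tent function on a subinterval of length $h\le h_0$, normalized by $\kappa\int\Lambda\dd s=1$. Consider two solutions of the equation for $P$, driven by $x+z\Lambda$ and by $x$. Their differences $\Delta_{\rm in}$ and $\Delta_{\rm out}$ at the two ends of the subinterval satisfy
\begin{equation}\label{bump}
|\Delta_{\rm out}-\Delta_{\rm in}-z|\le\tfrac14|z|+C_2h|\Delta_{\rm in}|,\qquad C_2h_0\le\tfrac14.
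\end{equation}
Indeed, the difference solves $\dot\Delta=\kappa z\Lambda\,(1+O(\sqrt{h_0}))+O(|\Delta|)$. We take $I=[T-3h_0,T-h_0]$.

\textit{Conditioning.} Let $\Lambda$ be the tent on $[T-h_0,T]$. By \eqref{bump}, the continuous map $z\mapsto\mathcal A[z\Lambda]_T$ is onto $\R$. Choose $x^*=z\Lambda$ with $\mathcal A[x^*]_T$ in the interior of $\Gamma$. By continuity there are $\rho>0$ and $h_*\in(0,h_0)$ such that $\mathcal A[x]_t\in\Gamma$ whenever $\sup|x-x^*|\le\rho$ and $t\ge T-h_*$.

Put $\Omega_*=\{\sup|X-x^*|\le\rho\}$. By Girsanov's theorem for drifts of linear growth, the law of $\bar X$ is equivalent to that of $\sigma W$. With \eqref{close}, this gives $\Prob(\Omega_*)\ge c$ for small $\delta$. Let $\E_*$ and $\|\cdot\|_*$ be the expectation and the $L^2$ norm under $\Prob_*=\Prob(\cdot\mid\Omega_*)$. For each $s$, the event $\Omega_*$ is the intersection of an event of $\mathcal F_s$ with an event of $\mathcal G_s$. These $\sigma$-fields therefore remain conditionally independent given $\xi_s$ under $\Prob_*$.

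Write $P=P[X]$ and $\hat P_t=\E_*[P_t\mid\xi_t]=\chi_t(X_t,\mu_t)$, where $\chi_t$ is Borel and defined everywhere. Then $e_t=\hat P_t-P_t$ is $\mathcal F_t$-measurable, and $\E_*[e_s\mid\mathcal G_s]=0$.

We check \eqref{incr} under $\Prob_*$. We have $P_t=\phi_{s,t}(P_s)$, where the flow $\phi_{s,t}$ is $\mathcal G_s$-measurable and bi-Lipschitz, and $\phi_{s,t}-\mathrm{id}$ is $C(t-s)$-Lipschitz. Let $s\in I$ and $t\ge T-h_*$. The preimage of $u_t$ under $\mathsf a(t,X_t,\phi_{s,t}(\cdot))$ is $\mathcal G_s$-measurable, and on $\Omega_*$ it lies within $C|u_t-\PG\mathcal A[X]_t|$ of $P_s$. Since $\hat P_s$ is the best $\mathcal G_s$-measurable approximation, integration in $t$ and \eqref{close} give $\mathcal D(s):=\|e_s\|_*^2\le C\delta$. Next, for $s\le t$ in $I$,
\[
e_t=e_s+\big[\hat P_t-\phi_{s,t}(\hat P_s)\big]+O\big((t-s)|e_s|\big).
\]
The bracket is orthogonal to $e_s$, so its squared norm is at most $\mathcal D(t)-\mathcal D(s)+C\delta(t-s)$. This proves \eqref{incr}.

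\textit{The drift.} Let $J$ be the largest index with $h_J\ge\sqrt\delta$, and fix $t$ by Lemma \ref{time}. Let $\Lambda_l$ be the tent on $[t_l,t_{l+1}]$, so that $\int\dot\Lambda_l^2\dd s\le Ch_l^{-3}$. Define recursively
\[
\tilde X=X+\sum_{l<J}z_l\Lambda_l,\qquad z_l=\hat P_{t_l}-P[\tilde X]_{t_l}\quad(0\le l\le J).
\]
Each $z_l$ is $\mathcal F_{t_l}$-measurable, $z_0=e_{t_0}$, and $P[\tilde X]_{t_l}-P_{t_l}=e_{t_l}-z_l$. By \eqref{bump},
\[
|z_{l+1}|\le|e_{t_{l+1}}-e_{t_l}|+\tfrac12|z_l|+Ch_l|e_{t_l}|.
\]
Since $\frac12<2^{-1/2}$, \eqref{good} and induction give $\|z_l\|_*\le C(\delta h_l)^{1/2}$. On $[t_J,t]$ we have $\tilde X=X$, so $P[\tilde X]_t-P_t=(e_{t_J}-z_J)(1+O(h_J))$. It follows that
\[
\E_*\sum_{l<J}z_l^2h_l^{-3}\le C,\qquad\|\hat P_t-P[\tilde X]_t\|_*\le C\delta^{3/4}.
\]

These bounds hold only under $\Prob_*$. To return to $\Prob$, delete all tents from the first index $l$ at which $\sum_{i\le l}z_i^2h_i^{-3}$ exceeds a large constant $C_3$. The resulting process has the form $\sigma(W+\int_0^\cdot v\dd s)$, with $v$ adapted and $\E\int v^2\dd s\le C$. By Chebyshev's inequality, with $\Prob$-probability at least $\Prob(\Omega_*)/2$ no tent is deleted and the process lies in
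\[
\mathcal B=\Big\{x:\min_{i\le k}|P[x]_t-\chi_t(x_t,i)|\le C_3\delta^{3/4}\Big\}.
\]
By \eqref{entropy}, $\Prob(\sigma W\in\mathcal B)\ge c$.

Finally, write $\sigma W=x^\perp+\nu\Lambda_0$, where $\nu=\sigma\int\dot\Lambda_0\dd W/\int\dot\Lambda_0^2\dd s$. The variable $\nu$ is Gaussian with a fixed positive variance, and is independent of $x^\perp$. Given $x^\perp$, the value $\sigma W_t$ is fixed. By \eqref{bump}, the map $\nu\mapsto P[x^\perp+\nu\Lambda_0]_t$ has a uniformly Lipschitz inverse. Therefore $c\le\Prob(\sigma W\in\mathcal B)\le Ck\delta^{3/4}$.\hfill$\Box$

\paragraph{Proof of Theorem \ref{upper}.}
Let every agent use the control of Lemma \ref{euler}, and apply Lemma \ref{nash}(i).\hfill$\Box$

\paragraph{Proof of Theorem \ref{lower}.}
Part (i) follows from Theorem \ref{upper}, Lemma \ref{nash}(ii) and Lemma \ref{scalar}.

For (ii), take $T=1$ and $\theta>0$. Let $\mathsf r_l(s)=\operatorname{sign}\sin(2^{l+1}\pi s)$ be the Rademacher functions. For $1\le j\le n$ put
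\[
\ell_j=\frac1{1-2^{-\theta}}+\sum_{l\ge0,\ l\equiv j\ (\mathrm{mod}\ n)}2^{-\theta l}\mathsf r_l\ \ge0,\qquad g_j(t)=\int_0^t\ell_j\dd s.
\]
The equation $\dot\omega_j=\ell_j\omega_j^2-1$, $\omega_j(1)=0$, has a solution with values in $[0,1]$. Let $\kappa_j(t)=\exp(-\int_0^t\ell_j\omega_j\dd s)$. Choose $R$ and $G$ to be identity matrices,
\[
\sigma=(1,\dots,1)^\top,\quad K=(I_n,-I_n),\quad L=\operatorname{diag}(\ell_j),\quad M=\operatorname{diag}(2\ell_j\omega_j\kappa_j),\quad\Phi=\operatorname{diag}(\kappa_j(1)),
\]
and let all other coefficients vanish. Then $\bar u=(p^+,p^-)$ and $K\bar u=p$. Differentiation shows that \eqref{cc} is solved by
\[
p_j(t)=-\kappa_j(t)\int_0^t\ell_jW\dd s=\kappa_j(t)\Big(\int_0^tg_j\dd W-g_j(t)W_t\Big),\qquad\bar Y_j=\omega_jp_j+\kappa_jW.
\]
Thus $p=\Theta S$, with $g'=1$, $g''=(g_1,\dots,g_n)$, $\beta=0$ and $\Theta''=\operatorname{diag}(\kappa_j)$.

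To verify \eqref{gram}, note that $[t-h,t-h/2]$ contains a dyadic interval of length $\tilde h=2^{-ni}\ge2^{-n-2}h$ for some integer $i$. Parametrize it affinely by $v\in[0,1]$. The functions $\mathsf r_l$ with $l<ni$ are constant on it, so there $g_j$ equals an affine function plus $\tilde h^{1+\theta}g_j(v)$. The functions $1,v,g_1,\dots,g_n$ are linearly independent, by orthogonality of the $\mathsf r_l$. Hence
\[
\int_{t-h}^{t-h/2}\langle y,g\rangle^2\dd s\ge ch^{3+2\theta}|y''|^2.
\]
This is \eqref{gram} on $I=[0,1/2]$, with the standard basis and $\alpha_j=1+\theta$. Lemma \ref{linear}, applied to $\tilde u=Ku$, shows that every control with $k$ states satisfies $\|u-\bar u\|^2\ge ck^{-1/\gamma_*}$, where $\gamma_*=\frac n2+\frac n{4(1+\theta)}$. (The bound is trivial if $\|u-\bar u\|>1$.) Choose $\theta$ so that $1/\gamma_*\le\lambda$, and use Lemma \ref{nash}(ii).\hfill$\Box$

\paragraph{Proof of Theorem \ref{exact}.}
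If $d=0$, then $\bar u_t$ is a linear function of $\bar X_t$, and Lemma \ref{nash}(i) applies. Let $d\ge1$. The upper bound follows from Lemmas \ref{multi} and \ref{nash}(i). For the lower bound, by \eqref{volterra} and Lemma \ref{nash}(ii), it suffices to check the hypotheses of Lemma \ref{linear} for an admissible basis, with $\alpha_j=r+j-1$.

Suppose that $\Theta''_tz=0$ on $[T/2,T]$. By analyticity this holds on $[0,T]$. All generators of $\mathcal E$ then lie in $\{\langle y,g\rangle:y''\perp z\}$, which forces $z=0$. This proves the condition on $\Theta''$.

The components of $g$ are linearly independent analytic functions. So are those of $\mathcal Lg''$, because $\ker\mathcal L=\mathcal E_0$. Choose a short interval $I\subset[0,T/2]$ on which neither Wronskian vanishes. The vectors $\mathsf b_j(t)=(\mathcal Lg'')^{(j-1)}(t)$, $1\le j\le d$, then form a basis.

Let $\phi=\langle y,g\rangle$ and $\mathsf m=\max_{i<r+d}h^i|\phi^{(i)}(t)|$. We have $|y|\le C\max_{i<r+d}|\phi^{(i)}(t)|$. So on $[t-h,t]$, the function $\phi$ differs from its Taylor polynomial of degree $r+d-1$ by at most $Ch\,\mathsf m$. Equivalence of norms on polynomials gives $\int_{t-h}^{t-h/2}\phi^2\dd s\ge ch\,\mathsf m^2$, provided $I$ is short enough. Also $\langle y'',\mathsf b_j(t)\rangle=(\mathcal L\phi)^{(j-1)}(t)$ involves derivatives of order at most $\alpha_j$, so it is bounded by $Ch^{-\alpha_j}\mathsf m$. This proves \eqref{gram}, and $\gamma_*=\gamma$.

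It remains to realize a given pair $(r,d)$. Take $m=n$, $B=M=U=Q=0$, $K=R=G=\Phi=I_n$ and $\sigma=(1,\dots,1)^\top$. Let $A=\operatorname{diag}(a_j)$ have exactly $r$ distinct entries, and let $L=\operatorname{diag}(1^2,\dots,d^2,0,\dots,0)$. Then $\bar u=p$, and $p_j=0$ for $j>d$. For $j\le d$, differentiation shows that \eqref{cc} is solved by
\begin{align*}
p_j(t)&=-j\cosh\big(j(T-t)\big)\int_0^te^{a_j(T-s)}\big[\tanh\big(j(T-s)\big)-\tanh\big(j(T-t)\big)\big]\dd W_s,\\
\bar Y_j(t)&=\frac{\tanh(j(T-t))}{j}\,p_j(t)+\frac{e^{a_j(T-t)}}{\cosh(j(T-t))}\,\bar X_j(t).
\end{align*}
So $\mathcal E$ is spanned by $\mathcal E_0$ and the $d$ functions $e^{-a_js}\tanh(j(T-s))$. A nontrivial combination of these has a pole at $T-s=\mathrm i\pi/(2j)$, where $j$ is the largest index present. Since $\mathcal E_0$ consists of entire functions, $\dim\mathcal E=r+d$.\hfill$\Box$

\begin{remark}
The need for memory comes from the recursive term. If $L=0$, then $p=0$, and \eqref{feedback} with Lemma \ref{nash}(i) gives $\epsilon_{N,1}\le C/N$.

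The condition $B=\sigma\beta^\top$ cannot be dropped from Theorem \ref{exact}. Take a game from Theorem \ref{lower}(i) with $\Gamma=\R$, and add a decoupled coordinate $\dd X_2=u_2\dd t$. The feedback $u_1=\mathsf a(t,X_1,X_2/\eta)$, $u_2=\eta\psi(t,X_1,X_2/\eta)$ stores $\eta p$ in $X_2$ and lies within $C\eta$ of $\bar u$. Letting $\eta\to0$ gives $\epsilon_{N,1}\le C/N$ again.
\end{remark}

\appendix

\section{Proof of Theorem \ref{field}}\label{appA}

Fix $t$, square integrable $\mathcal F_t$-measurable data $(x,\pi)$, and continuous deterministic functions $\phi=(\phi^1,\phi^2)$. Put $Z^\phi=(Q^{1/2}\phi^1,L^{1/2}\phi^2,G^{1/2}\phi^1_T)$. Given a control on $[t,T]$, solve \eqref{private} with $X_t=x$. Then solve the adjoint equations in \eqref{cc} with $p_t=\pi$ and with $\phi$ in place of the means. Let $(\delta X,\delta Y)$ be the change of state caused by adding $v$ to the control. It\^o's formula for $\langle q,\delta X\rangle-\langle p,\delta Y\rangle$ gives
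\begin{equation}\label{dual}
\E\int_t^T\langle B^\top q+K^\top p,v\rangle\dd s=\E\langle\pi,\delta Y_t\rangle-\langle Z-Z^\phi,\mathcal Sv\rangle.
\end{equation}
This also holds for $\mathbb F$-adapted $v$, since $\delta X$ and $p$ have finite variation.

Take $t=0$, $x=\pi=0$ and $\phi=(\E X,\E Y)$. By \eqref{dual}, system \eqref{cc} is the first-order condition for minimizing the strongly convex functional $\frac12\|Z-\E Z\|^2+\frac12\|u\|^2$ over decentralized controls. This gives existence and uniqueness, and \eqref{dual} gives the formula for $\bar a^i$.

Now freeze $\phi=(\E\bar X,\E\bar Y)$. The system started from $(t,x,\pi)$ is the first-order condition for minimizing
\[
\tfrac12\|Z-Z^\phi\|^2+\tfrac12\|u\|^2-\E\langle\pi,Y_t\rangle
\]
on $[t,T]$. This functional is $1$-strongly convex, and its gradient is Lipschitz in $(x,\pi)\in L^2$, uniformly in $t$. Hence the solution exists, is unique, and is uniformly Lipschitz in the data.

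For deterministic data the same construction works in the filtration of the increments of $W$ after $t$. So $(Y_t,q_t)=:\Pi(t,x,\pi)$ is deterministic. This identity extends to simple random data by patching, and to all data by continuity. Restricting a solution to $[s,T]$ gives $(Y_s,q_s)=\Pi(s,X_s,p_s)$.

For deterministic data, all drifts have norm at most $C(1+|x|+|\pi|)$ in $L^2([t,T]\times\Omega)$. Taking expectations and using the Cauchy--Schwarz inequality, we get
\[
|\Pi(t,x,\pi)-\Pi(s,x,\pi)|\le C(1+|x|+|\pi|)\sqrt{s-t}.
\]
The same argument for the difference of two solutions, with $s=T$ and $\Pi(T,\cdot)$ affine, bounds the Lipschitz constant of $\Pi(t,\cdot)-\Pi(T,\cdot)$ by $C\sqrt{T-t}$.

Finally, let $\Gamma=\R^m$ and let the coefficients be constant. Replacing $u$ by $u-\E u$ preserves $Z-\E Z$ and does not increase $\|u\|$. So $\E\bar u=0$, $\phi=0$, and $\Pi(t,\cdot)$ is linear. The expectation of $(X,p,Y,q)$ solves a linear equation with a constant matrix $\mathcal H$. Therefore the graph of $\Pi(t,\cdot)$ is contained in the image of the graph of $\Pi(T,\cdot)$ under $e^{(t-T)\mathcal H}$. The two spaces have the same dimension and so coincide. Thus $\Pi(t,\cdot)=\mathcal N_2(t)\mathcal N_1(t)^{-1}$, where $\mathcal N_1,\mathcal N_2$ are entire and $\mathcal N_1$ is invertible on $[0,T]$.\hfill$\Box$

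\section{Properties of rounding}\label{appB}

Consider a fixed number of real registers $\mu^j$, initially zero, and a control $u_t=\upsilon(t,X_t,\mu_t)$. Assume that $\upsilon$ is Lipschitz in $X$ and that $|u|\le C(1+|X|+|\mu|)$. Updates follow a deterministic schedule. An update replaces one or several registers $\mu^j$ by $z+\varrho$, where $z$ is a Borel function of the current $(X,\mu)$ and $\varrho$ is the rounding error.

\begin{lemma}\label{round}
Let $1/\eta$ be an integer and $\tau_j\in[\eta,1]$. Suppose that $\mu^j$ is updated at most $C/\tau_j$ times, with
\[
|z-\mu^j|\le C\tau_j(1+|X|+|\mu|),
\]
except for at most $C$ updates at which this holds without the factor $\tau_j$. Then there is a rounding rule, using a seed independent of $W$, such that:
\begin{enumerate}
\item $\mu^j$ takes values in a set of at most $C\eta^{-1}\tau_j^{-1/2}$ points;
\item $\sup_t\E(|X_t|^6+|\mu_t|^6)\le C$;
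\item $\|\sum_ic_i\varrho_i\|_2\le C\eta$ for all deterministic $c_i\in[-1,1]$, the sum running over all roundings.
\end{enumerate}
The constants do not depend on $\eta$ or the $\tau_j$.
\end{lemma}

\paragraph{Proof.}
Put $\rho=\eta\sqrt{\tau_j}$. For each integer $0\le i<1/\eta$, divide $[i,i+1]$ into $\lceil1/(\rho(1+i^2))\rceil$ equal parts, and reflect about $0$. This grid has at most $C/\eta+C/\rho\le C/\rho$ points.

Let $z^\circ$ be the projection of $z$ onto $[-1/\eta,1/\eta]$. Round it at random to a neighbouring grid point $z^\circ+\varrho^\circ$, so that $\varrho^\circ$ has conditional mean zero. Then
\[
|z-z^\circ|\le\eta^2|z|^3,\qquad|\varrho^\circ|\le\eta\sqrt{\tau_j}\,(1+|z^\circ|^2)\le\sqrt{\tau_j}\,(1+|z^\circ|).
\]
In particular, the conditional mean of $(z^\circ+\varrho^\circ)^6$ is at most $z^6+C\tau_j(1+z^6)$.

Let $\mathcal V=1+|X|^6+\sum_j|\mu^j|^6$. An ordinary update of $\mu^j$ multiplies $\E\mathcal V$ by at most $1+C\tau_j$, and an exceptional one by at most $C$. Between updates, It\^o's formula gives $\frac{\mathrm d}{\mathrm dt}\E\mathcal V\le C\E\mathcal V$. Thus $\E\mathcal V\le C$ throughout, and $\E z^6\le C$ at every update.

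The $\varrho^\circ_i$ are martingale differences, with total variance at most $C\sum_j\tau_j^{-1}\eta^2\tau_j\le C\eta^2$. The projection errors contribute at most $C\sum_j\eta^2/\tau_j\le C\eta$ in norm.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{CD} R. Carmona and F. Delarue, Probabilistic analysis of mean-field games, \emph{SIAM J. Control Optim.} 51 (2013).

\bibitem{CHM} M. P. Connolly, N. J. Higham and T. Mary, Stochastic rounding and its probabilistic backward error analysis, \emph{SIAM J. Sci. Comput.} 43 (2021).

\bibitem{FP} N. Fournier and J. Printems, Absolute continuity for some one-dimensional processes, \emph{Bernoulli} 16 (2010).

\bibitem{GL} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Math. 1730, Springer, 2000.

\bibitem{HHL} Y. Hu, J. Huang and X. Li, Linear quadratic mean field game with control input constraint, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).

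\bibitem{HWX} J. Huang, S. Wang and H. Xiao, Mean field linear-quadratic-Gaussian (LQG) games of forward-backward stochastic differential equations, arXiv:1311.1876.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).

\bibitem{HY} M. Huang and X. Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria, arXiv:2107.09168.

\bibitem{Hu} Z. Huang, Mean field games with forward-backward state dynamics: maximum principle and well-posedness, arXiv:2612.25233.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).

\bibitem{Le} J. Lehec, Representation formula for the entropy and functional inequalities, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).

\bibitem{MM} A. Marcet and R. Marimon, Recursive contracts, \emph{Econometrica} 87 (2019).

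\bibitem{WWD} Z. Wu, Z. Wang and M. Deng, The cost of working memory in streaming mean estimation, arXiv:2610.39540.

\bibitem{YGK} Y. Yang, P. Grover and S. Kar, Rate distortion for lossy in-network linear function computation and consensus: distortion accumulation and sequential reverse water-filling, arXiv:1601.06224.

\bibitem{ZL} L. Zhang and X. Li, Mean field game for linear quadratic stochastic recursive systems, arXiv:1908.05063.

\bibitem{ZZY} X. Zhang, X. Zhang and W. Yao, Linear-quadratic-Gaussian major-minor mean field games without perfect recall, arXiv:2612.23827.

\end{thebibliography}

\end{document}
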